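# ON THE FAIRNESS OF NONLINEAR MULTITASK REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multitask learning (MTL), a narrow shared representation can serve a majority of tasks and ignore the rest. Li and Oymak proved this for linear models whose width equals the majority's dimension $r_0$: at imbalance ratio $\varepsilon=T_{\min}/T_{\rm maj}$, the majority's excess risk and the explanatory power on the minority are both $\mathcal O(\varepsilon)$. We determine the exact orders when the representation is any 1-Lipschitz map of that width. We keep their linear ground truth and population objective, and take Gaussian inputs. If the prediction heads have $s$ derivatives bounded by a constant $L\ge2$, the minority's explanatory power is $\Theta(\varepsilon^s)$ and the majority's excess risk is $\Theta(\varepsilon^{s+1})$. For Lipschitz heads we also find the dependence on the Lipschitz constants. With constant $K\geq 2$ for majority heads and $L\geq 2$ for minority heads, fixed $r_0\ge2$ and sufficiently small $\varepsilon$, the explanatory power is $\Theta(\varepsilon L^2K^{\lceil r_0/2\rceil})$. The impossibility bounds come from a localized van Kampen–Flores argument, and explicit examples attain them.

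***Index Terms*—** multitask learning, fairness, nonlinear representations, topological obstructions, lower bounds

## 1. INTRODUCTION

MTL trains many tasks on one feature map, and is usually judged by its average risk. Li and Oymak [1] showed what this average can hide. Suppose that majority and minority tasks occupy orthogonal subspaces, and that a linear representation is just wide enough for the majority. Then it explains at most an $\mathcal O(\varepsilon)$ fraction of the minority's signal. They leave nonlinear models as a future direction.

For linear models, the obstruction is a count of dimensions. This count does not apply to a nonlinear representation, which can write minority information into the low-order digits of the majority's features. We therefore ask: *How much can a nonlinear model give to the minority without making its representation wider?* We answer this at the population level, for Gaussian inputs and 1-Lipschitz representations. Our contributions are as follows.

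- **Smoothness sets the exponent.** For heads with $s$ derivatives bounded by $L\ge2$, the minority's explanatory power has order exactly $\varepsilon^s$ (Theorem 1). So the $\mathcal O(\varepsilon)$ bound of [1] extends to nonlinear models, and in this family it is tight precisely for Lipschitz heads. The majority's bound improves from $\varepsilon$ to $\varepsilon^{s+1}$ and no further.
- **Topology sets the constant.** For Lipschitz heads and $r_0\ge2$, a small explanatory power $p$ costs the majority a risk of order exactly $p^2/(L^2K^{\lceil r_0/2\rceil})$ (Theorem 2). Under strong imbalance and for $r_0\ge5$, the minority's gain thus grows faster in the flexibility of the *majority's* heads than in that of its own.

### 1.1. Prior Art

**Multitask representations and fairness.** The statistical cost of a shared representation is studied in [2, 3], and sharp rates for linear subspaces appear in [4, 5]. The results closest to ours are Theorem 1 of [1] and the eigenvalue threshold of Huang et al. [6] at which a rare task enters a linear representation. Fair PCA [7] also concerns linear maps. We know of no earlier bounds on the trade-off between the two groups for general nonlinear representations.

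**Nonlinear compression and topology.** Shannon [8] discussed packing two coordinates into one, and the topological obstacle to doing so. Our second construction hides a bit in the choice between interleaved codes, an idea from quantization index modulation [9]. Our first is related to the fact that principal curves are saddle points of the reconstruction error [10]. Lipschitz encoder–decoder pairs are studied in [11]. Kvalheim and Sontag [12, 13] give topological lower bounds on the maximal error of autoencoders, and show that the mean squared error can still be small. Those works bound total reconstruction error, whereas the minority's gain is a vanishing fraction of the total error. Our proofs use the van Kampen–Flores theorem [14], the decomposition into a skeleton and its dual from width theory [15], and Lipschitz truncation [18].

## 2. PROBLEM SETUP

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. Constants $c,C>0$, including those hidden in $\lesssim$, $\asymp$ and $\Theta$, depend only on $r_0,r_1$ and the condition number $\kappa_0$ below. In Theorem 1 and its proof they may also depend on $s$ and $L$. They never depend on $d$ or on the number of tasks.

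We use the data model of [1] with $\mathbf x\sim\mathcal N(0,I_d)$. Task $t$ has label $\langle\theta_t,\mathbf x\rangle$ plus independent zero-mean noise. The $T_{\rm maj}$ majority tasks have $\theta_t=B_{\rm maj}^\top h_t^\star$, and the $T_{\min}$ minority tasks have $\theta_t=B_{\min}^\top h_t^\star$. The rows of $B_{\rm maj}\in\mathbb R^{r_0\times d}$ and $B_{\min}\in\mathbb R^{r_1\times d}$ are jointly orthonormal, and $\|h_t^\star\|=1$. Let $H_{\rm maj}$ and $H_{\min}$ be the group averages of $h_t^\star h_t^{\star\top}$. We assume
$$\kappa_0=\frac{\lambda_{\max}(H_{\rm maj})}{\lambda_{\min}(H_{\rm maj})}<\infty,\qquad \varepsilon=\frac{T_{\min}}{T_{\rm maj}}\in(0,1].$$

A model $f$ consists of a 1-Lipschitz representation $\phi:\mathbb R^d\to\mathbb R^{r_0}$ and heads $h_t:\mathbb R^{r_0}\to\mathbb R$. For $K,L\ge2$ we consider two classes.

- In $\mathcal F_s(L)$, the derivatives of orders $1,\dots,s$ of every head have norm at most $L$. The last derivative is taken in the weak sense.
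- In $\mathcal F(K,L)$, majority heads are $K$-Lipschitz and minority heads are $L$-Lipschitz.

The class $\mathcal F_1(L)=\mathcal F(L,L)$ is the nonlinear counterpart of the orthonormal representations and bounded heads of [1]. The classes $\mathcal F_s(L)$ do not use group assignments. We allow $K\ne L$ to separate the roles of the two groups.

The excess risks $\mathcal R_{\rm maj}(f)$ and $\mathcal R_{\min}(f)$ are the group averages of $\mathbb E[(h_t(\phi(\mathbf x))-\langle\theta_t,\mathbf x\rangle)^2]$. Predicting zero has excess risk one, so we define the minority's *explanatory power* as
$$\mathcal P(f)=1-\mathcal R_{\min}(f).$$
Minimizing the task-averaged population risk is equivalent to
$$\bar f\in\arg\min_f\ \mathcal R_{\rm maj}(f)-\varepsilon\,\mathcal P(f).\tag{1}$$
Minimizers exist by Arzelà–Ascoli and Fatou's lemma, after normalizing $\phi(0)=0$. The linear model that fits the majority and predicts zero on the minority has objective value $0$. Hence
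$$\mathcal R_{\rm maj}(\bar f)\le\varepsilon\,\mathcal P(\bar f).\tag{2}$$

Section 3 states the results, and Section 4 gives the examples that attain them. The impossibility bounds are proved in Appendix A.

## 3. MAIN RESULTS

For linear models, Theorem 1 of [1] gives $\mathcal R_{\rm maj}\le\kappa_0\varepsilon$ and $\mathcal P\le\kappa_1\varepsilon$, where $\kappa_1=\lambda_{\max}(H_{\min})/\lambda_{\min}(H_{\rm maj})$. In fact, both quantities are zero once $\kappa_1\varepsilon<1$, because the top $r_0$ eigenvectors of $\sum_t\theta_t\theta_t^\top$ then span the majority subspace (compare [6]). Our nonlinear classes have no such threshold.

### 3.1. Smooth Prediction Heads

**Theorem 1** *Let $s\ge1$ be an integer and $L\ge2$. Every $f\in\mathcal F_s(L)$ satisfies*
$$\mathcal P(f)\le C\,\mathcal R_{\rm maj}(f)^{s/(s+1)}.\tag{3}$$
*For all $\varepsilon\in(0,1]$, every minimizer of (1) over $\mathcal F_s(L)$ satisfies*
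$$\textit{Majority: }\ \mathcal R_{\rm maj}(\bar f)\asymp\varepsilon^{s+1},\qquad\textit{Minority: }\ \mathcal P(\bar f)\asymp\varepsilon^s .$$

Inequality (3) holds for every model in the class, whatever its architecture or training rule. In particular, a model that fits the majority exactly explains nothing about the minority. The upper bounds for $\bar f$ follow by combining (2) and (3). The lower bounds, proved in Section 4, show that the optimal model always gives up some majority accuracy to help the minority.

### 3.2. Lipschitz Prediction Heads

We next determine how much steeper heads can help. Define
$$m=\begin{cases}0,&r_0=1,\\ \lceil r_0/2\rceil,&r_0\ge2.\end{cases}$$

**Theorem 2** *Let $K,L\ge2$. Every $f\in\mathcal F(K,L)$ satisfies*
$$\mathcal P(f)\le C\,LK^{m/2}\sqrt{\mathcal R_{\rm maj}(f)}.\tag{4}$$
*Conversely, for every $0<p\le c\min\{1,L/K^m\}$, some $f\in\mathcal F(K,L)$ has*
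$$\mathcal P(f)\ge p\qquad\text{and}\qquad\mathcal R_{\rm maj}(f)\le\frac{Cp^2}{L^2K^m}.\tag{5}$$

The rate has the following interpretation. For a minority head to read a signal of size $p$, the representation must move by $p/L$ in response to the minority's input. If majority heads do not undo this movement, they pay $(p/L)^2$. Nonlinear heads can undo it except near a singular set of codimension $m$. The affected inputs have probability of order $K^{-m}$, and topology rules out anything better.

**Corollary 1** *Every minimizer of (1) over $\mathcal F(K,L)$ satisfies*
$$\mathcal R_{\rm maj}(\bar f)\lesssim\varepsilon^2L^2K^m,\qquad\mathcal P(\bar f)\lesssim\varepsilon L^2K^m .$$
*If $\varepsilon LK^m\max\{L,K^m\}\le1$, both bounds hold with $\asymp$.*

*Proof.* The upper bounds follow from (2) and (4). Under the stated condition, (5) applies with $p=c'\varepsilon L^2K^m$ for small $c'$, and gives an objective value at most $-\varepsilon p/2$. Thus $\mathcal P(\bar f)\ge p/2$. Then (4) bounds $\mathcal R_{\rm maj}(\bar f)$ from below. ∎

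This quantifies the value of over-parameterization. At width $r_0$ with $K=L$, the minimizer has constant explanatory power only if $L\gtrsim\varepsilon^{-1/(m+2)}$. At width $r_0+1$, a linear model already achieves $\mathcal R_{\rm maj}=0$ and $\mathcal P=\lambda_{\max}(H_{\min})$. Every minimizer at that width therefore has $\mathcal P\ge1/r_1$, however small $\varepsilon$ is.

## 4. CONSTRUCTIONS

From now on, write $n=r_0$ and $u=B_{\rm maj}\mathbf x$. Let $\xi$ be a unit top eigenvector of the minority average of $\theta_t\theta_t^\top$. Its eigenvalue is $\lambda\ge1/r_1$. Set $v=\langle\xi,\mathbf x\rangle$. Both constructions use a representation that depends only on $(u,v)$, and minority heads $h_t=\langle\theta_t,\xi\rangle H$ for a single function $H$. Then
$$\mathcal P=\lambda\left(2\,\mathbb E[vH(\phi)]-\mathbb E[H(\phi)^2]\right).\tag{6}$$

**A ripple.** For $0<\ell\le1$, $0<b\le\ell/2$ and $a>0$, put
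$$\phi=\tfrac12\big(u+b\tanh(v)\sin(u_1/\ell)\,e_1\big),\qquad H(\zeta)=-a\cos(2\zeta_1/\ell).$$
The map $\phi$ is 1-Lipschitz. The majority heads $2\langle h_t^\star,\zeta\rangle$ give $\mathcal R_{\rm maj}\le b^2$. Write $\vartheta=u_1/\ell$ and expand the cosine. The term that is even in $v$ drops out, leaving
$$\mathbb E[vH(\phi)]=a\,\mathbb E\big[v\sin\vartheta\,\sin\big(\tfrac b\ell\tanh v\,\sin\vartheta\big)\big]\ge\frac{ab}{2\ell}\,\mathbb E[v\tanh v]\,\mathbb E[\sin^2\vartheta]\ge\frac{c_1ab}{\ell}.$$
By (6), $\mathcal P\ge\lambda(2c_1ab/\ell-a^2)$.

*Lower bounds in Theorem 1.* Take $\ell=c\sqrt\varepsilon$ with $c$ small, $a=L(\ell/2)^s$ and $b=a\ell/c_1$. The model lies in $\mathcal F_s(L)$, and its objective value is at most
$$a^2\ell^2/c_1^2-\varepsilon\lambda a^2\le-c'\varepsilon^{s+1}.$$
Hence $\mathcal P(\bar f)\gtrsim\varepsilon^s$, and (3) gives $\mathcal R_{\rm maj}(\bar f)\gtrsim\varepsilon^{s+1}$. ∎

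*Proof of (5) when $n=1$ or $K$ is bounded.* Take $a=2p/(\lambda c_1)$, $\ell=2a/L$ and $b=\ell/2$. For small $p$, this gives $\mathcal P\ge\lambda(c_1a-a^2)\ge p$ and $\mathcal R_{\rm maj}\lesssim p^2/L^2$. ∎

**Two codes with one decoder.** To gain the factor $K^{-m}$, we encode $u$ in one of two ways, according to the sign of $v$. In the next lemma, "periodic" means $M\mathbb Z^n$-periodic for some $M=M(n)$.

**Lemma 1** *Let $n\ge2$ and $K\ge K_0(n)$. There exist maps $\phi_0,\phi_1:\mathbb R^n\to\mathbb R^n$, a periodic set $G$, a matrix $D$ with $\|D\|\le C$ and $\|D^{-1}\|\le K$, and a 1-Lipschitz function $h:\mathbb R^n\to[-1,1]$ such that:*

*(a) each $\phi_i$ is $C$-Lipschitz, and $\|D^{-1}\phi_i(u)-u\|\le C$ for all $u$;*

*(b) the complement of $G$ has density at most $CK^{-m}$, and $\|u-w\|\le CK\|\phi_i(u)-\phi_j(w)\|$ for all $u,w\in G$ and $i,j\in\{0,1\}$;*

*(c) $h\circ\phi_0-h\circ\phi_1$ is periodic, with mean at least $c$.*

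The lemma is proved in Appendix B.

*Proof of (5) when $n\ge2$ and $K$ is large.* Apply Lemma 1 with $K'=K/C_2$, where $C_2$ is a large constant. By (b), the rule $g(\phi_i(u))=u$ for $u\in G$ is well defined and $CK'$-Lipschitz. By (a), $g-D^{-1}$ is bounded. Extend this difference coordinatewise by McShane's formula, and clip it. We obtain a $CK'$-Lipschitz map $g$ on $\mathbb R^n$ with $\|g(\zeta)-D^{-1}\zeta\|\le C$.

Let $\chi$ be $v/\ell$ clipped to $[0,1]$, and define
$$\phi=\frac{\ell}{C_1}\big[\chi\,\phi_0(u/\ell)+(1-\chi)\,\phi_1(u/\ell)\big],\qquad H(\zeta)=\frac{L\ell}{C_1}\,h(C_1\zeta/\ell).$$
The majority heads are $\ell\langle h_t^\star,g(C_1\zeta/\ell)\rangle$. Since $\phi_0-\phi_1$ is bounded, this model lies in $\mathcal F(K,L)$ when $C_1$ and then $C_2$ are large enough.

By (a) and convexity, every majority prediction has error at most $C\ell$. The error is zero if $u/\ell\in G$ and $v\notin(0,\ell)$. For small $\ell$, the density of $u/\ell$ modulo $M\mathbb Z^n$ is within a factor $1\pm C\ell$ of uniform. Consequently,
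$$\mathcal R_{\rm maj}\le C\ell^2(K^{-m}+\ell).$$
By (c), for small $\ell$,
$$\mathbb E[v\,h(C_1\phi/\ell)]=(2\pi)^{-1/2}\,\mathbb E[(h\circ\phi_0-h\circ\phi_1)(u/\ell)]+\mathcal O(\ell^2)\ge c .$$
Thus (6) gives $\mathcal P\ge cL\ell-CL^2\ell^2$. Choose $\ell=C'p/L$ with $C'$ large. The restriction on $p$ makes both $L\ell$ and $K^m\ell$ small, and (5) follows. ∎

## 5. DISCUSSION

The unfairness found in [1] persists for nonlinear representations. With Gaussian inputs, its decay rate is set by the smoothness of the heads, and its size for Lipschitz heads is set by a non-embedding theorem. Some assumption beyond sub-Gaussianity is needed. For inputs in $\{\pm1\}^d$, one linear feature is injective, so heads with a large enough $L$ fit all tasks at every imbalance ratio.

Three questions remain open. We do not treat finite samples, and we do not track how the constants depend on $r_0$. Also, for $K=L$ and $r_0\ge3$, Corollary 1 is proved tight for $\varepsilon\le L^{-(2m+1)}$, and we do not know whether it stays tight up to $\varepsilon\asymp L^{-(m+2)}$.

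## A. PROOFS OF (3) AND (4)

### A.1. Reduction to one minority coordinate

Suppose that the majority heads are $K$-Lipschitz, with $K=L$ in Theorem 1. Define the decoder
$$g(\zeta)=H_{\rm maj}^{-1}\,\frac1{T_{\rm maj}}\sum_{t\text{ majority}}h_t(\zeta)\,h_t^\star .$$
The linear map from $(h_t(\zeta))_t$ to $g(\zeta)$ sends $(\langle h_t^\star,u\rangle)_t$ to $u$. With the root-mean-square norm on its domain, its norm is $\lambda_{\min}(H_{\rm maj})^{-1/2}\le\sqrt{n\kappa_0}$. So $g$ is $CK$-Lipschitz and
$$\mathbb E\|g(\phi(\mathbf x))-u\|^2\le C\,\mathcal R_{\rm maj}.$$

Fix a minority task with head $h$, and let $v=\langle\theta_t,\mathbf x\rangle$. Condition on the component of $\mathbf x$ orthogonal to $\theta_t$ and to the majority subspace. Then $\phi$ becomes a 1-Lipschitz function of $(u,v)\sim\mathcal N(0,I_{n+1})$. Put
$$F=h\circ\phi,\qquad e(u,v)=\|g(\phi(u,v))-u\|,\qquad\eta^2=\mathbb E[e^2].$$
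The conditional explanatory power for this task is $2\mathbb E[vF]-\mathbb E[F^2]$. By Jensen's inequality and averaging over tasks, (4) and (3) follow, respectively, from
$$\mathbb E[vF]\le CLK^{m/2}\eta,\tag{7}$$
$$2\,\mathbb E[vF]-\mathbb E[F^2]\le C\eta^{2s/(s+1)}.\tag{8}$$

### A.2. A complex with one crossing

Let $k=\lceil n/2\rceil$. We realize simplicial complexes as subcomplexes of a standard simplex. A *separated pair* is a pair of points lying in disjoint closed faces.

**Lemma 2** *There exist a finite complex $X$ of pure dimension $k$, a separated pair $(x_*,y_*)$, and a map $A:X\to\mathbb R^n$, affine on faces, with $A(x_*)=A(y_*)=0$, such that:*

*(i) every continuous map $X\to\mathbb R^n$ takes equal values on some separated pair;*

*(ii) every separated pair $(x,y)$ satisfies, possibly after swapping $x$ and $y$,*
$$\|x-x_*\|+\|y-y_*\|\le C\|A(x)-A(y)\|.$$

*Proof.* Let $[j]$ denote $j$ isolated vertices and let $*$ denote the join. Take $X=X_n$, where
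$$X_1=[1]*[3],\qquad X_2=[3]*[3],\qquad X_{n+2}=X_n*[3].$$

Part (i) is the van Kampen–Flores argument [14, Ch. 5]. The deleted joins of $[1]$ and $[3]$ are $S^0$ and $S^1$. Hence the deleted join of $X_n$ is $S^{n+1}$, on which swapping acts antipodally. For continuous $\Phi:X\to\mathbb R^n$, the map
$$\tau x\oplus(1-\tau)y\ \mapsto\ \big(2\tau-1,\ \tau\Phi(x)-(1-\tau)\Phi(y)\big)$$
is odd. By Borsuk–Ulam it has a zero, which proves (i).

We now construct $A$ with equal values on exactly one unordered separated pair.

- For $X_1$, send the center to $0$ and the leaves to $-1,1,2$.
- For $X_2$, send one triple to $(-1,0),(1,0),(2,0)$ and the other to $(0,-1),(0,1),(0,2)$. Exactly one pair of disjoint edges crosses.
- For $X_{n+2}$, keep $X_n$ in $\mathbb R^n\times\{0\}$ and send the new vertices to three distinct unit vectors of $\{0\}\times\mathbb R^2$. Disjoint faces cannot share a new vertex. Equality of the last two coordinates therefore forces both points into $X_n$.

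Translate so that the crossing is at $0$. For disjoint faces $\sigma,\sigma'$, the map $A(x)-A(y)$ is affine on the polytope $\sigma\times\sigma'$. If it has no zero there, its norm is bounded below. Otherwise, its norm is at least a constant times the distance to its zero set, by Hoffman's bound [16]. This gives (ii). ∎

The next lemma shows that a representation from which $u$ can be decoded barely depends on $v$. Let $v'$ be an independent copy of $v$, and let $W=1+|v|+|v'|$.

**Lemma 3** *There exist $\alpha=\alpha(n)>0$ and a Borel function $\delta=\delta(u,v,v')\in[0,3]$ such that*
$$\|\phi(u,v)-\phi(u,v')\|\le CW\delta,\qquad\mathbb E\big[\delta^2\,W^{-k}\exp(-\alpha\delta\|u\|)\big]\le CK^k\eta^2 .$$

*Proof.* Choose $\gamma:X\to[0,\pi/2]$, affine on faces, with $\gamma(x_*)=0$ and $\gamma(y_*)=\pi/2$. Define
$$\Lambda(z)=\big(u+A(z),\ v\cos\gamma(z)+v'\sin\gamma(z)\big).$$
This map is $CW$-Lipschitz, with $\Lambda(x_*)=(u,v)$ and $\Lambda(y_*)=(u,v')$.

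Let $\delta$ be the minimum of $\|x-x_*\|+\|y-y_*\|$ over ordered separated pairs with $\phi(\Lambda x)=\phi(\Lambda y)$. These pairs form a compact set, which is nonempty by Lemma 2(i). The minimum is lower semicontinuous in $(u,v,v')$, hence Borel. The first claim follows from the triangle inequality.

The two points of a minimizing pair have the same decoded value. By Lemma 2(ii),
$$\delta\le C\|A(x)-A(y)\|\le C\big(e(\Lambda x)+e(\Lambda y)\big).$$
So $e\circ\Lambda\ge6c_0\delta$ at one of these points, for a constant $c_0>0$. The function $e\circ\Lambda$ is $CKW$-Lipschitz. Hence it is at least $3c_0\delta$ on a ball in $X$ of radius $c\delta/(KW)\le\delta$ around that point.

Let $\mu$ be $k$-dimensional measure on $X$, and let $X^\tau$ be the $\tau$-neighborhood of $\{x_*,y_*\}$ in $X$. Choose $\alpha$ so that $\|A\|\le\alpha\tau/3$ on $X^\tau$ for all $\tau$. Set
$$J=\int_0^9\tau^{1-k}\exp(-\alpha\tau\|u\|/3)\ \mu\{z\in X^\tau:\ e(\Lambda z)\ge c_0\tau\}\,d\tau .$$
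For $\tau\in[2\delta,3\delta]$, the set in the integrand contains the ball above. That ball has measure at least $c(\delta/(KW))^k$, because $X$ is pure. Therefore
$$J\ge c\,\delta^2(KW)^{-k}\exp(-\alpha\delta\|u\|).$$

For fixed $z\in X^\tau$, the last coordinate of $\Lambda z$ is standard normal and independent of $u$. Comparing the Gaussian densities at $u$ and $u+A(z)$ gives
$$\mathbb E\big[\exp(-\alpha\tau\|u\|/3)\,\mathbf 1\{e(\Lambda z)\ge c_0\tau\}\big]\le C\,\mathbb P(e\ge c_0\tau).$$
Since $\mu(X^\tau)\le C\tau^k$, we conclude that $\mathbb E J\le C\int_0^\infty\tau\,\mathbb P(e\ge c_0\tau)\,d\tau\le C\eta^2$. ∎

### A.3. Proof of (7)

By symmetry in $v$ and $v'$,
$$2\,\mathbb E[vF]=\mathbb E\big[(v-v')(F(u,v)-F(u,v'))\big].\tag{9}$$
For $n\ge2$ we have $k=m$. Lemma 3 and Cauchy–Schwarz bound (9) by
$$CL\,\mathbb E[W^2\delta]\le CLK^{k/2}\eta\,\big(\mathbb E[W^{k+4}\exp(3\alpha\|u\|)]\big)^{1/2}\le CLK^{m/2}\eta .$$

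For $n=1$ we need a bound that is free of $K$. Mollify $\phi$, $g$ and $h$ separately. The mollified maps keep their Lipschitz constants, have bounded second derivatives, and converge uniformly. So it suffices to treat such maps.

Put $\bar e=g\circ\phi-u$. The map $(g\circ\phi,F)$ factors through $\mathbb R$, so its Jacobian determinant vanishes. This identity can be written as
$$\partial_vF=\partial_v(\bar e\,\partial_uF)-\partial_u(\bar e\,\partial_vF).$$
Gaussian integration by parts gives
$$\mathbb E[vF]=\mathbb E[\bar e\,(v\,\partial_uF-u\,\partial_vF)]\le\sqrt2\,L\eta .\qquad∎$$

### A.4. Proof of (8)

The cases $s=1$ and $\eta=0$ follow from (7). The left side of (8) is at most one, so we may assume $s\ge2$ and $0<\eta<1$. Set
$$\ell=\eta^{1/(s+1)},\qquad a^2=\mathbb E[F^2].$$
Let $v''$ be a third independent standard normal variable, and let $B$ be the closed ball of radius $\ell$ around $u$. Define the event
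$$\mathcal E=\Big\{\|u\|\le1/\ell,\quad\delta(u,v,v')\le\ell,\quad\delta(u,v,v'')\le\ell,\quad\sup_B e(\cdot,v'')\le\ell/4\Big\}.$$
Since $\mathbb P(|v''|\le1)>1/2$, identity (9) gives
$$\mathbb E[vF]\le\mathbb E\big[W\,|F(u,v)-F(u,v')|\,\mathbf 1\{|v''|\le1\}\big].\tag{10}$$
We split this expectation according to $\mathcal E$.

**Outside $\mathcal E$.** Let $V=(W+|v''|)^{k+4}\exp(3\alpha\|u\|)\ge1$, which has moments of all orders. We claim that
$$\mathbb E[V^{-1}\mathbf 1_{\mathcal E^c}]\le\mathbb P(\|u\|>1/\ell)+C\eta^2/\ell^2\le C\ell^{2s}.$$
The two conditions on $\delta$ are handled by Lemma 3 and Markov's inequality. If the last condition fails, Lipschitz continuity makes the average of $e(\cdot,v'')^2$ over the ball of radius $2\ell$ around $u$ at least $c\ell^2$. When $\|u\|\le1/\ell$, the Gaussian density varies by a bounded factor on that ball. Markov's inequality then applies again, proving the claim.

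It follows that
$$\mathbb E[V\mathbf 1_{\mathcal E^c}]\le\ell^{-2}\,\mathbb E[V^{-1}\mathbf 1_{\mathcal E^c}]+\mathbb E[V\mathbf 1\{V>1/\ell\}]\le C\ell^{2s-2}.$$
By Lemma 3 and Cauchy–Schwarz, the contribution of $\mathcal E^c$ to (10) is at most
$$C\,\mathbb E[W^2\delta\,\mathbf 1_{\mathcal E^c}]\le C\eta\ell^{s-1}=C\ell^{2s}.$$

**On $\mathcal E$.** Write $\varphi=\phi(\cdot,v'')$ and $\zeta=\varphi(u)$. On $B$, the map $g\circ\varphi$ is within $\ell/4$ of the identity. So two points of $B$ at distance $\ell$ have $\varphi$-images at distance at least $c\ell$. In particular, the homotopy
$$y\mapsto\varphi(u+(1-\tau)y)-\varphi(u-\tau y),\qquad\|y\|=\ell,\quad0\le\tau\le\tfrac12,$$
never vanishes. It ends at an odd map, so the degree of $\varphi$ on $B$ at $\zeta$ is odd, by Borsuk's theorem. Hence $\varphi(B)$ contains the open ball $B'$ of radius $c\ell$ around $\zeta$.

Let $Y^2$ be the average of $F(\cdot,v'')^2$ over $B$. As $\varphi$ is 1-Lipschitz, the area formula shows that the average of $h^2$ over $B'$ is at most $CY^2$. The Taylor polynomial of $h$ at $\zeta$ of degree $s-1$ therefore has root-mean-square at most $C(Y+\ell^s)$ on $B'$. Equivalence of norms on polynomials, together with Taylor's theorem for $\nabla h$, gives
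$$\|\nabla h(z)\|\le C\big(1+\|z-\zeta\|/\ell\big)^{s-1}\big(Y/\ell+\ell^{s-1}\big)\quad\text{for all }z.$$

If $|v''|\le1$, both $\phi(u,v)$ and $\phi(u,v')$ lie within $CW\ell$ of $\zeta$. Thus
$$|F(u,v)-F(u,v')|\le CW^s\delta\,(Y/\ell+\ell^{s-1}).$$
The pair $(u,Y)$ is independent of $W$. Comparison of Gaussian densities gives $\mathbb E[Y^2\mathbf 1\{\|u\|\le1/\ell\}]\le Ca^2$. Also $\delta\|u\|\le1$ on $\mathcal E$. By Lemma 3 and Cauchy–Schwarz, the contribution of $\mathcal E$ to (10) is at most
$$C\eta\,(a/\ell+\ell^{s-1})=C(a\ell^s+\ell^{2s}).$$

Combining the two parts,
$$2\,\mathbb E[vF]-a^2\le C(a\ell^s+\ell^{2s})-a^2\le C'\ell^{2s}=C'\eta^{2s/(s+1)}.\qquad∎$$

## B. PROOF OF LEMMA 1

### B.1. The case $n=2$

Take $M=1$ and $D=\mathrm{diag}(1,1/K)$. Let $\varsigma$ be continuous, with $\varsigma(y+1)=\varsigma(y)+1$, equal to $y/3$ on $[0,1-1/K]$ and affine on $[1-1/K,1]$. Define
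$$\phi_i(u)=\Big(u_1+(-1)^i\,\frac{\sin2\pi u_1}{4\pi},\ \frac{\varsigma(u_2)+i/2}{K}\Big),\qquad G=\{u:\ u_2\bmod1\le1-1/K\}.$$

Property (a) is immediate, as is (b) for $i=j$. For $i\ne j$ and $u,w\in G$, the second coordinates of $\phi_i(u)$ and $\phi_j(w)$ differ by at least $1/(6K)$. By (a), also $\|u-w\|\le K\|\phi_i(u)-\phi_j(w)\|+C$. Together these give (b).

For (c), take $h(\zeta)=-\cos(2\pi\zeta_1)/(2\pi)$. With $\vartheta=2\pi u_1$, the difference in (c) is $\pi^{-1}\sin\vartheta\,\sin(\frac12\sin\vartheta)$, which has positive mean. ∎

### B.2. The case $n\ge3$

Now $2\le m\le n-1$. We first build two codes that have a common Lipschitz decoder and singularities of codimension at least $m$. We then shrink them by a factor $K$, except along a thin finger that only one code visits.

**Step 1: interleaving.** Write points as $z=(z_1,z')$ and call $\{z'=0\}$ the axis. Take the dyadic Whitney decomposition [17, Ch. VI] of $(-1,1)^n$, dilated to $U=(-a,a)^n$. Its finest faces form a cell complex, which we subdivide barycentrically. The resulting triangulation of $U$ is locally finite and has finitely many shapes up to similarity. Each $n$-simplex has diameter comparable to its distance from $\partial U$.

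Color each vertex by the dimension of the cell whose center it is. Call colors $0,\dots,m-1$ low, and the others high. Let $q(u)$ be the total barycentric weight of high vertices at $u$. Then
$$u=(1-q)u^-+qu^+,$$
where $u^-$ and $u^+$ lie in the low and high faces of a simplex containing $u$. For uniform $u$ in an $n$-simplex, $q$ has the $\mathrm{Beta}(n+1-m,m)$ law. As $n+1-m\ge m$,
$$\mathbb P\big(\min\{q,1-q\}\le y\big)\le Cy^m\quad\text{for all }y>0.\tag{11}$$

The axis runs along edges of Whitney cubes, and $m\ge2$, so $q=0$ on the axis. Fix $a=a(n)$ large enough that the cylinder $Z=\{|z_1|\le1,\ \|z'\|\le2\}$ lies in $\{z\in U:\ q\le1/6\}$.

For Lipschitz $\tau:[0,1]\to[0,1]$, define
$$S_\tau(u)=(1-\tau(q))u^-+\tau(q)u^+$$
in $U$, and $S_\tau(u)=u$ outside $U$. This map preserves simplices. It multiplies high barycentric coordinates by $\tau(q)/q$ and low ones by $(1-\tau(q))/(1-q)$. Differentiating gives
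$$\|\nabla S_\tau\|\le C\Big(\mathrm{Lip}(\tau)+\frac{\tau(q)}q+\frac{1-\tau(q)}{1-q}\Big).\tag{12}$$
It is continuous at $\partial U$, since the simplices shrink there. In particular, $S_\tau$ is globally Lipschitz if $\tau(0)=0$ and $\tau(1)=1$.

Let $S_0$ and $S_1$ correspond to $\tau(q)=q/3$ and $\tau(q)=(2+q)/3$. They are defined off $\{q=1\}$ and $\{q=0\}$, respectively. Let $S$ correspond to the piecewise linear function with values $0,1,0,1$ at $0,\frac13,\frac23,1$. Then $S$ is Lipschitz and $S\circ S_0=S\circ S_1=\mathrm{id}$.

Set $M=2a+1$. We repeat this construction, and those below, periodically.

**Step 2: a channel and a finger.** Let $\rho(z)$ be the distance to the nearest translate of the axis. Off the axes, let $E$ move points radially, replacing $\rho$ by $1+\rho/2$ when $\rho\le2$ and fixing all other points. It maps into $\Omega=\{\rho\ge1\}$, has a Lipschitz left inverse, and satisfies $\|\nabla E\|\le C(1+1/\rho)$.

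In the $(z_1,\rho)$ half-plane, attach to $\Omega$ the L-shaped *finger*
$$\big([-1,-\tfrac12]\times[\tfrac14,1]\big)\ \cup\ \big([-1,1]\times[\tfrac14,\tfrac12]\big).$$
The union of the finger and the rectangle $[-1,1]\times[1,2]$ is a polygonal disc. Choose a piecewise linear homeomorphism from the rectangle onto this disc that fixes its left, top and right sides. Extend it by the identity and rotate it about the axis.

This gives a map $Q$ from $\Omega$ onto the union $\Omega^*$ of $\Omega$ and the rotated fingers. It is bi-Lipschitz, because the planar map is bi-Lipschitz and $\rho\ge1/4$ throughout. Put
$$\psi_i=Q\circ E\circ S_i,\qquad i=0,1.$$
These maps are defined almost everywhere and do not depend on $K$. Each $\psi_i-\mathrm{id}$ is bounded and periodic. The two maps share the Lipschitz left inverse $S\circ E^{-1}\circ Q^{-1}$, so
$$\|u-w\|\le C\|\psi_i(u)-\psi_j(w)\|.\tag{13}$$

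**Step 3: size of the singularities.** Let $d_*(u)$ be the distance to the points $(\pm a,0)$, where the axis leaves $U$. In the central period cell, we claim that
$$\|\nabla\psi_i\|\le C\Big(1+\frac1\rho+\frac{\mathbf 1_U}{d_*\min\{q,1-q\}}\Big).\tag{14}$$
Outside $U$, this is the bound on $\nabla E$. Inside $U$, let $z=S_i(u)$ and consider two cases.

- If $i=0$ and $q(u)\le1/2$, then $\|\nabla S_0\|\le C$ by (12). Moreover $\rho(z)\ge c\rho(u)$, since $S$ is Lipschitz, fixes the axis and sends $z$ to $u$. So (14) holds.
- Otherwise $q(z)\ge1/6$. The function $q$ vanishes on the axis and has gradient at most $C/\mathrm{dist}(\cdot,\partial U)$. Hence $\rho(z)\ge c\,\mathrm{dist}(z,\partial U)$. Since $d_*\le\mathrm{dist}(\cdot,\partial U)+2\rho$, we get $\rho(z)\ge c\,d_*(z)$. Finally, $d_*(z)\asymp d_*(u)$, because $z$ and $u$ share a simplex. Together with (12), this gives (14).

For $y\ge1$, the set $\{1/\rho>y\}$ has measure at most $Cy^{-(n-1)}\le Cy^{-m}$ per cell. On each simplex $d_*$ is constant up to a bounded factor. By (11), the last term of (14) therefore exceeds $y$ on a set of measure at most $Cy^{-m}\int_Ud_*^{-m}$. This integral is finite because $m<n$. Thus, per cell,
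$$\big|\{\|\nabla\psi_i\|>y\}\big|\le Cy^{-m}.\tag{15}$$

In particular, $\nabla\psi_i$ is locally integrable. The axes and the sets $\{q=0\}$, $\{q=1\}$ have dimension at most $n-2$, so almost every line parallel to a coordinate direction misses them. On such a line, $\psi_i$ is continuous, and locally Lipschitz away from a discrete set of boundary crossings. Hence $\psi_i$ is locally absolutely continuous on almost all these lines, and $\psi_i\in W^{1,1}_{\rm loc}$.

We use two standard facts about the Hardy–Littlewood maximal operator $\mathcal M$ [17–19]. First, outside a null set,
$$\|\psi_i(u)-\psi_i(w)\|\le C\|u-w\|\,\big(\mathcal M\|\nabla\psi_i\|(u)+\mathcal M\|\nabla\psi_i\|(w)\big).$$
Second, every periodic locally integrable $\omega\ge0$ satisfies, per cell,
$$|\{\mathcal M\omega>K\}|\le\frac CK\int_{\{\omega>K/2\}}\omega .$$
Let $G$ be the set where both maximal functions $\mathcal M\|\nabla\psi_i\|$ are at most $K$, with the exceptional null sets removed periodically. By (15) and $m>1$, its complement has density at most $CK^{-m}$. On $G$, each $\psi_i$ is $CK$-Lipschitz. Applying McShane's formula and clipping to $\psi_i-\mathrm{id}$ gives a $CK$-Lipschitz map $\tilde\psi_i$ that agrees with $\psi_i$ on $G$, with $\tilde\psi_i-\mathrm{id}$ bounded and periodic.

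**Step 4: stretching the finger.** Let $\Psi$ be continuous, zero on $[-a,a]$ and affine on $[a,a+1]$, with $\Psi(y+M)=\Psi(y)+1$. Define a periodic function $b$ on $\Omega^*$ by $b=\max\{z_1,0\}$ on the central finger and $b=0$ on $\Omega$. Set
$$\Pi(z)=\frac zK+\big(\Psi(z_1)+b(z)\big)e_1,\qquad D=\frac IK+\frac{e_1e_1^\top}M .$$
Then $D^{-1}\Pi-\mathrm{id}$ is bounded by a constant. We claim that
$$\|z-w\|\le CK\|\Pi(z)-\Pi(w)\|\quad\text{for }z,w\in\Omega^*.\tag{16}$$

We always have $\|z'-w'\|\le K\|\Pi(z)-\Pi(w)\|$ and $\|z-w\|\le K\|\Pi(z)-\Pi(w)\|+C$. These prove (16) when $\|z'-w'\|\ge1/2$. Otherwise, either $b(z)=b(w)=0$, or both points lie in fingers. In each case, $\Psi+b$ agrees at both points with one nondecreasing function of the first coordinate. Hence $|z_1-w_1|\le K|\Pi_1(z)-\Pi_1(w)|$, and (16) follows.

Next we evaluate the stretching terms along the codes. The maps $S_i$, $E$ and $Q$ change first coordinates only within intervals on which $\Psi$ is constant. So $\Psi(\psi_i(u)_1)=\Psi(u_1)$.

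The function $\hat b=b\circ Q\circ E$ is a Lipschitz function of $(z_1,\rho)$. It therefore extends to a Lipschitz function on $\mathbb R^n$, supported in the translates of $Z$. Let $\beta_i=b\circ\psi_i=\hat b\circ S_i$.

- Since $S_1$ misses $Z$, we have $\beta_1=0$.
- Since $Z\subset\{q\le1/6\}$, we have $\beta_0=\hat b\circ S_\tau$ with $\tau(q)=\max\{q,5q-2\}/3$. By (12), $\beta_0$ extends to a Lipschitz function.

The function $\beta_0$ is supported in the translates of $U$. It takes the value $1/2$, because the image of $S_0$ contains $Z$.

Finally, define
$$\phi_i(u)=\frac{\tilde\psi_i(u)}K+\big(\Psi(u_1)+\beta_i(u)\big)e_1 .$$
Property (a) follows from Step 3 and the Lipschitz continuity of $\beta_i$. On $G$ we have $\phi_i=\Pi\circ\psi_i$, so (13) and (16) give (b).

For (c), assume $K\ge M$ and take $h(\zeta)=\mathrm{dist}(\zeta_1,(1+M/K)\mathbb Z)$. Each $h\circ\phi_i$ is periodic. In the central cell, $\Psi=0$ wherever $\beta_0\ne0$, so
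$$h\circ\phi_0-h\circ\phi_1=\mathrm{dist}(\beta_0,\mathbb Z)+\mathcal O(1/K).$$
The first term is continuous, nonnegative, not identically zero and independent of $K$. Hence the mean is at least $c$ for $K\ge K_0(n)$. ∎
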